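# Beating the Logarithmic-Mean Exit Time Bound for Multi-Affine Systems Is Intractable in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydin Gol and Belta bound the time in which a multi-affine system leaves a rectangle through a given facet, and they minimize the bound by linear programming. We show that their guarantee cannot be improved efficiently in the worst case, even where it is exponentially loose. The results hold in every sufficiently large fixed dimension, with coefficients written in binary. For single-input systems, it is $\Sigma_2^{\rm EXP}$-complete to decide whether some multi-affine feedback beats the bound by an exponential factor, or none beats it by more than an exponentially small fraction. Feedbacks that do beat it can need exponentially many digits. These two results use the non-strict vertex conditions. For a given closed loop the question is coNEXP-complete, even for fields of degree two under the strict conditions, and certifying a better bound can take exponentially many steps. No complexity-theoretic conjecture is assumed.

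## 1. Introduction

A multi-affine vector field on a rectangle is determined by its values at the vertices. Belta and Habets (2006) and Habets et al. (2006) used this fact to reduce the design of a feedback that drives all states through a prescribed facet to linear inequalities.

Aydin Gol and Belta (2012) added deadlines. They proved that the exit time is at most $T^F$, the width of the rectangle divided by the logarithmic mean of two vertex speeds. They choose the feedback that minimizes $T^F$, use these numbers as weights in an abstraction for temporal logic control, and refine the partition to improve the result.

The bound $T^F$ is attained by some systems. This leaves open whether a better algorithm could recognize the systems on which it is loose, and do better on those. We give three negative answers, for binary coefficients in a large fixed dimension.

* **Analysis.** Distinguishing a true exit time of at most $2^{-n}T^F$ from one of at least $(1-2^{-n})T^F$ is coNEXP-complete, on instances of $O(n)$ bits (Thm. 1). Every sound method, including refinement with optimally guessed thresholds, needs more than $2^n$ steps on some instances of the first kind to certify any bound below $(1-2^{-n})T^F$ (Cor. 1).
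* **Synthesis.** When a single multi-affine feedback is to be chosen for the rectangle, the same question is complete for $\Sigma_2^{\rm EXP}=\mathrm{NEXP}^{\rm NP}$, already with one input (Thm. 2).
* **Controller size.** For some systems of $O(n)$ bits, a multi-affine feedback achieves $2^{-n}T^F$, but none with vertex values of at most $2^n$ bits gets below $(1-2^{-n})T^F$ (Thm. 3).

The last two results allow the closed loop to be tangent to a non-exit facet, as the original vertex conditions do.

Exit time bounds for affine systems were studied by D'Costa et al. (2020) and by Berger and Rabi (2021). The closest hardness results concern time-bounded reachability. It is NEXP-complete for rectangular hybrid automata with nonnegative rates (Brihaye et al., 2012) and for discretized piecewise affine neural ODEs in dimension five (Bournez et al., 2026). Those models have discrete modes or affine pieces. Computation with general polynomial ODEs was developed by Bournez et al. (2017) and Bournez (2026), and stability of such ODEs is undecidable (Korda, 2026; Shevchenko et al., 2026).

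Here the field is a single multi-affine map, and all trajectories are known to exit. The hardness gap must also begin at the value $T^F$ that linear programming delivers. We know of no earlier lower bound of this kind, and of no $\Sigma_2^{\rm EXP}$-hardness result for choosing a fixed number of feedback gains. Gains of superpolynomial length were recently exhibited for output feedback stabilization of linear plants of growing dimension (Ahmadi et al., 2026; Liu, 2026).

Sec. 2 fixes notation, and Sec. 3 states the problems and their upper bounds. Sec. 4 turns flows on tori into facet reachability problems. Analysis is treated in Sec. 5 and synthesis in Sec. 6. The example with long gains is in Sec. 7, and Sec. 8 concludes.

## 2. Preliminaries

### 2.1 Facet reachability

A polynomial is *multi-affine* if it has degree at most one in each variable. Let $R=\prod_{i=1}^N[a_i,b_i]$, with exit facet $F=\{x_1=b_1\}$ and opposite facet $\overline F$. Write $n_{F'}$ for the outer normal of a facet $F'$.

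**Definition 1.** A multi-affine field $f$ on $R$ is *admissible with margin* $\epsilon\ge0$ if
$$n_{F'}^\top f(v)\le-\epsilon\quad\text{for every facet }F'\neq F\text{ and every vertex }v\text{ of }F',\tag{1}$$
$$f_1(v)>0\quad\text{for every vertex }v\text{ of }R.\tag{2}$$
*Admissible* alone means $\epsilon=0$. A multi-affine feedback $k:R\to U$ for $\dot x=h(x)+Bu$ is admissible if $h+Bk$ is.

All trajectories of an admissible field leave $R$ through $F$ (Belta and Habets, 2006). Let $\tau(f,x)$ be the exit time from $x$, and let $\tau(f)=\sup_{x\in R}\tau(f,x)$.

Let $s_F$ and $\overline s_F$ be the minima of $f_1$ over the vertices of $F$ and of $\overline F$. Let $s$ be the affine function with $s(a_1)=\overline s_F$ and $s(b_1)=s_F$. Prop. 1 of Aydin Gol and Belta (2012) states that
$$\tau(f)\le T^F:=\int_{a_1}^{b_1}\frac{dx_1}{s(x_1)}=(b_1-a_1)\frac{\ln s_F-\ln\overline s_F}{s_F-\overline s_F},\tag{3}$$
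where the last expression is read as a limit if $s_F=\overline s_F$.

### 2.2 Complexity classes and conventions

For a binary string $\sigma$ of length $n\ge2$, let $m$ be the integer with binary expansion $1\sigma$. Consider a deterministic polynomial-time one-tape machine $V$ on inputs $1^m\#\mathbf a\#\mathbf b$, where $\mathbf a,\mathbf b\in\{0,1\}^{m^c}$ and $c$ is a constant. We use two standard normal forms:

* Languages in $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$ have the form $\{\sigma:\exists\mathbf a\,\exists\mathbf b\ V\text{ accepts}\}$.
* Languages in $\Sigma_2\mathrm E$ have the form $\{\sigma:\exists\mathbf a\,\forall\mathbf b\ V\text{ rejects}\}$.

By padding, these classes contain languages that are complete for NEXP and for $\Sigma_2^{\rm EXP}$, respectively, under polynomial-time reductions.

In a reduction, a *constant* may depend on $V$ and $c$ but not on $\sigma$. The letter $C$ denotes a bound $2^{O(n)}$ that depends only on quantities already chosen, and may change from line to line. Every gain that we choose "large" can be taken to be a constant power of $2^n$, so it has $O(n)$ bits. Vectors carry the maximum norm, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

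## 3. Problem Formulation

The dimension $N$ is fixed. All data, including $\eta\in(0,1/2)$, are rationals written in binary.

**Problem 1 (analysis).** Given $R$, an admissible field $f$ and $\eta$, answer *yes* if $\tau(f)\le\eta T^F$ and *no* if $\tau(f)\ge(1-\eta)T^F$.

**Problem 2 (synthesis).** Given are $R$, $\eta$ and a multi-affine system $\dot x=h(x)+Bu$ with $u\in U=[0,1]$. The system has an admissible feedback, and $h_1+B_1u>0$ on $R\times U$. Let $T^*$ be the minimum of $T^F$ over admissible feedbacks. Answer *yes* if some admissible $k$ has $\tau(h+Bk)\le\eta T^*$. Answer *no* if every admissible $k$ has $\tau(h+Bk)\ge(1-\eta)T^*$.

In both problems, one of the two cases is promised to hold. Feedbacks may have real vertex values. The number $T^*$ is the one obtained from the vertex linear programs of Aydin Gol and Belta with $\epsilon=0$. A violation of (1) with $\epsilon=0$ lets some trajectory leave through a wrong facet. Hence Prob. 2 ranges over all multi-affine feedbacks that solve the control-to-facet problem.

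**Proposition 1.** Prob. 1 is in coNEXP, and Prob. 2 is in $\Sigma_2^{\rm EXP}$.

**Proof:** Let $n$ be the input length, and rescale $R$ to the unit cube. For every admissible closed loop, $C$ bounds $|f|$, its Lipschitz constant, $1/f_1$ and the exit times.

Compare two trajectories by Gronwall's inequality until the first reaches $F$. The second then needs at most $C$ times their distance to exit. Thus, for admissible closed loops $f$ and $\tilde f$,
$$|\tau(f,x)-\tau(\tilde f,\tilde x)|\le e^{C}\big(|x-\tilde x|+\max_R|f-\tilde f|\big).\tag{4}$$
The admissible values of each $k(v)$ form an interval with rational ends, and the promised gap is at least $2^{-O(n)}$. We may therefore restrict $x$ and the $k(v)$ to rationals of $2^{O(n)}$ bits, losing at most a tenth of the gap.

For such data we approximate $\tau(f,x)$ in time $2^{O(n)}$. Solutions that start within distance 1 of the cube are analytic and bounded on a complex time disc of radius $1/C$. Take Taylor steps of at most half this length, with order and precision $2^{O(n)}$. The local error can be made $\exp(-2^{c'n})$ for any constant $c'$, and the $2^{O(n)}$ steps amplify it by at most $e^C$.

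Given $\delta=2^{-O(n)}$, shorten the steps so that each moves the state by less than $\delta/4$. Stop when the computed $x_1$ is at least $1-\delta$. The true trajectory is then still in the cube, and it exits within time $2C\delta$. Choose $\delta$ so that this is below a tenth of the gap.

It remains to quantify universally over $x$, after quantifying existentially over $k$ in Prob. 2. ∎

For the lower bounds, we store exponentially long words in orbits of a chaotic field $g$. Multiplying $g$ by a scalar signal moves a state back and forth along its orbit without error, so the word can be read repeatedly. The initial state supplies a computation, and the feedback supplies part of its input. Any detected defect accelerates $x_1$.

## 4. From Flows on Tori to Facet Reachability

**Definition 2.** A *test* consists of a field $\omega(\theta,p)$ on $\mathbb T^d$, with a parameter $p\in[0,1]$, and functions $\Phi_j(\theta)$ called *checks*. They are polynomials in the $\cos\theta_i$, the $\sin\theta_i$ and, in the case of $\omega$, also $p$. Their coefficients are rationals of $O(n)$ bits. The dimension, the degrees and the number of checks are constants. A value $p$ is

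* *quiet* if some orbit has $\Phi_j\le-1$ for all $j$ and all $t\ge0$;
* *loud* if every orbit has $\Phi_j\ge2$ for some $j$ and some $t\in[0,2\pi]$.

We first turn a test into a polynomial system $\dot y=P(y,p)$ on a rectangle. Rescale the rectangle to $[0,1]^l$ and write $y_0=p$. For a constant $D\ge3$ that bounds the degrees, the Bernstein expansion of $P_i$ is
$$P_i=\sum_{\beta\in\{0,\dots,D\}^{l+1}}P_{i,\beta}\prod_{j=0}^l\binom D{\beta_j}y_j^{\beta_j}(1-y_j)^{D-\beta_j}.$$
Call the system *inward* if $P_{i,\beta}\ge1$ whenever $\beta_i=0$, and $P_{i,\beta}\le-1$ whenever $\beta_i=D$. These are the Bernstein coefficients of $P_i$ restricted to the facets $y_i=0$ and $y_i=1$. In particular, the rectangle is then forward invariant.

**Lemma 1.** For every test there is a number $\Delta=2^{-O(n)}$ with the following property. For every large $K_2$ one can construct an inward system whose coordinates include a constant number of variables $w_j\in[0,1]$, such that $W=\sum_jw_j$ satisfies:

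(a) if $p$ is quiet, some solution has $W\le O(1/K_2)$ for all $t\ge0$;

(b) if $p$ is loud, every solution has $\int_0^{10}W\,dt\ge\Delta/4$.

**Proof:** Replace $(\cos\theta_i,\sin\theta_i)$ by a point $\zeta_i\in[-2,2]^2$, viewed as a complex number with squared modulus $\varrho_i$. Add the checks $4-5\varrho_i$, which equal $-1$ on the torus. With one variable $w_j$ for each check, set
$$\dot\zeta_i=\mathrm i\,\omega_i(\zeta,p)\zeta_i+K_1(1-\varrho_i)\zeta_i,\qquad \dot w_j=1-2w_j+K_2w_j(1-w_j)\Phi_j(\zeta).$$

*The system is inward.* On the facets of $w_j$ we have $\dot w_j=\pm1$. On the facet $\operatorname{Re}\zeta_i=2$, the speed of $\operatorname{Re}\zeta_i$ is
$$-\omega_i\operatorname{Im}\zeta_i-2K_1\big(3+(\operatorname{Im}\zeta_i)^2\big).$$
The Bernstein coefficients of the square function on $[-2,2]$ are
$$\frac{4((2j-D)^2-D)}{D(D-1)}\ge-2,\qquad 0\le j\le D.$$
So the coefficients of this speed are at most $C-2K_1$. The other facets are symmetric, and a large $K_1$ makes the system inward.

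*(a)* Follow the quiet orbit, with $w(0)=0$. At $w_j=2/K_2$ we have $\dot w_j\le-1$, so $w_j\le2/K_2$ for all time.

*(b)* We claim that some check is at least 1 on a subinterval of $[0,10]$ of length $\Delta\le1$. Note that $\dot\varrho_i=2K_1\varrho_i(1-\varrho_i)$. If some $\varrho_i\le1/2$ throughout $[0,1]$, its added check proves the claim.

Otherwise $|\varrho_i-1|\le7e^{-K_1}$ for all $i$ and all $t\ge2$. The arguments of the $\zeta_i$ then solve $\dot\theta=\omega(\theta,p)$ up to an error $Ce^{-K_1}$. On $[2,10]$, the point $\zeta$ therefore stays within $e^{C-K_1}$ of an orbit of the test. For large $K_1$, each check differs from its value on that orbit by at most $1/2$.

On the orbit, some check reaches 2 during $[2,2+2\pi]$. Its time derivative is bounded by $C$, so it remains at least $3/2$ for a further time $\Delta=2^{-O(n)}$. This proves the claim.

While $\Phi_j\ge1$ and $w_j\le1/2$, we have $\dot w_j\ge1+K_2w_j/4$, provided $K_2\ge8$. Hence $w_j$ reaches $1/2$ within time $(4/K_2)\ln(1+K_2/8)$, which is at most $\Delta/2$ for large $K_2$. It stays at least $1/2$ for the rest of the subinterval. ∎

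The next lemma makes the system multi-affine. Bernstein coefficients were used to pass from polynomial to multi-affine functions by Ben Sassi and Girard (2012). Lifts by monomials with added stabilizing terms appear in Cai and Pogudin (2024) and Shevchenko et al. (2026). We need a lift that is exact and also satisfies (1) at every vertex.

**Lemma 2.** Let an inward system on $[0,1]^l$ and a positive integer $\kappa=2^{O(n)}$ be given. One can construct a system $(\dot y,\dot z)=\mathcal P(y,z,p)$ on a rectangle of constant dimension, multi-affine and of total degree two in $(y,z,p)$, such that:

(a) on every facet, the inward speed is at least $1/2$ for all $p\in[0,1]$;

(b) for constant $p$, every solution of $\dot y=P(y,p)$ is the $y$-part of a solution;

(c) if $p(t)\in[0,1]$ satisfies $|p-p^*|+|\dot p|\le e^{-\kappa}$ on $[1,12]$, then every solution has $|\dot y-P(y,p^*)|\le Ce^{-\kappa}$ on $[2,12]$, with $C$ independent of $\kappa$.

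**Proof:** Choose an integer $\lambda\ge D(1+\max|P_{i,\beta}|)$. The polynomial $G_i=y_i+P_i/\lambda$ has Bernstein coefficients $\beta_i/D+P_{i,\beta}/\lambda$. All of them lie in $[1/\lambda,1-1/\lambda]$.

A *node* $\nu$ carries a polynomial $Z_\nu$. A leaf has height 0 and carries a number. Any other node has two children $\nu',\nu''$ of smaller height, and for some $0\le j\le l$ it carries
$$Z_\nu=y_jZ_{\nu'}+(1-y_j)Z_{\nu''}.$$
We use two disjoint families of nodes, of height at most $H=(l+1)D$.

* *Trees.* Toss $D$ coins of bias $y_j$ for each $j$, and let $\beta_j$ count the heads. Then $G_i$ is the expected value of its coefficient with index $\beta$. The conditional expectations along these $H$ tosses form a tree of nodes, whose root $\nu_i$ carries $G_i$.
* *Monomials.* Each nonconstant monomial $y^\beta$, with exponents at most $D$, has a node $y_j\,y^{\beta-e_j}+(1-y_j)\cdot0$. The leaves are 0 and 1.

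Put $\delta=1/(2\lambda H)$. A node of height $\mathrm{ht}(\nu)\ge1$ receives a variable $z_\nu$. Its range is $[1/\lambda,1-1/\lambda]$ in a tree and $[0,1]$ for a monomial, in both cases widened by $\mathrm{ht}(\nu)\delta$ at each end. For a leaf, $z_\nu$ denotes its number.

Let $L_{\nu i}(z)$ be the affine function obtained from $\partial Z_\nu/\partial y_i$ by replacing each nonconstant monomial with its variable. Define
$$\dot y_i=\lambda(z_{\nu_i}-y_i),\qquad 1\le i\le l,$$
$$\dot z_\nu=K_3\big(y_jz_{\nu'}+(1-y_j)z_{\nu''}-z_\nu\big)+\lambda\sum_{i=1}^lL_{\nu i}(z)(z_{\nu_i}-y_i).$$
Every product here involves two distinct variables, so the system is multi-affine of degree two.

(a) A root variable ranges within $[1/(2\lambda),1-1/(2\lambda)]$, which settles the facets of $y_i$. A convex combination of $z_{\nu'}$ and $z_{\nu''}$ lies in the range of $z_\nu$, at least $\delta$ from its ends. The inward speed on the facets of $z_\nu$ is thus at least $K_3\delta-C$, which exceeds $1/2$ for large $K_3$.

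(b), (c) The errors $\varepsilon_\nu=z_\nu-Z_\nu$ satisfy
$$\dot\varepsilon_\nu=K_3\big(y_j\varepsilon_{\nu'}+(1-y_j)\varepsilon_{\nu''}-\varepsilon_\nu\big)+\sum_{i=1}^l\big(L_{\nu i}(z)-\partial_iZ_\nu\big)\dot y_i-(\partial_0Z_\nu)\dot p.$$
Each $L_{\nu i}(z)-\partial_iZ_\nu$ is a linear combination of errors. Let $E=\max_\nu2^{-\mathrm{ht}(\nu)}|\varepsilon_\nu|$. At a maximizing node, the errors of the children are at most $|\varepsilon_\nu|/2$ in modulus. Hence, almost everywhere,
$$\dot E\le-(K_3/2-C)E+C|\dot p|.$$
For constant $p$ the set $E=0$ is therefore invariant. Under the hypothesis of (c), choosing $K_3/2-C\ge\kappa$ gives $E\le Ce^{-\kappa}$ on $[2,12]$. Both claims follow from $\dot y_i=P_i(y,p)+\lambda\varepsilon_{\nu_i}$. ∎

We now let the exit coordinate integrate $W$. An integrated output also serves to handle all initial states at once in Korda (2026).

**Proposition 2.** Let a test and rationals $s_F,\overline s_F>0$ and $\eta\in(0,1/2)$ of $O(n)$ bits be given. The following can be constructed in polynomial time, with $O(n)$ bits, with $[a_1,b_1]=[0,1]$, and in any sufficiently large constant dimension.

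(a) If $\omega$ does not depend on $p$: a field $f$ of degree two, admissible with margin $\overline s_F$, that has the given speeds $s_F,\overline s_F$. If the test is quiet then $\tau(f)\ge(1-\eta)T^F$. If it is loud then $\tau(f)\le\eta T^F$.

(b) In general: a system as in Prob. 2 whose admissible feedbacks all have the given speeds. These feedbacks are parametrized by two vertex values $u_0,u_1\in[0,1]$. Put
$$p(k)=\frac{u_0}{1+u_0-u_1},\qquad\text{with }0/0=0.$$
If $p(k)$ is quiet then $\tau(h+Bk)\ge(1-\eta)T^*$. If $u_0=u_1$ and this value is loud, then $\tau(h+Bk)\le\eta T^*$.

**Proof:** Put $S=12\max(s_F,\overline s_F)/\eta$, so that $12/S\le\eta T^F$. Apply Lemmas 1 and 2, and set
$$\dot x_1=s(x_1)+\frac{8S}{\Delta}W,\qquad(\dot y,\dot z)=S\,\mathcal P(y,z,p).\tag{5}$$
We call $St$ the *fast time*. The gains are chosen in the following order.

1. Take $K_2$ so large that $8SW/\Delta\le\eta\min(s_F,\overline s_F)$ on the solution in Lemma 1(a).
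2. Take $\kappa$ so large that, for loud $p^*$, the conclusion of Lemma 2(c) implies $\int_2^{12}W\ge\Delta/8$ in fast time. This is possible by Lemma 1(b), since on $[2,12]$ the state $y$ stays within $e^{C-\kappa}$ of an exact solution.

To raise the dimension, add coordinates $\dot x_i=\overline s_F(1-2x_i)$ on $[0,1]$.

(a) Set $p=0$. The minima of $f_1$ on $F$ and $\overline F$ occur at $W=0$, so they have the given values. The margin is $\overline s_F$, by Lemma 2(a) and $S/2\ge\overline s_F$.

In the quiet case, some trajectory from $x_1=0$ has $\dot x_1\le(1+\eta)s(x_1)$. It needs time at least $T^F/(1+\eta)\ge(1-\eta)T^F$. In the loud case, a trajectory that had not reached $F$ by fast time 12 would have gained at least 1 in $x_1$, which is impossible.

(b) Let $\chi$ be the product of all coordinates introduced so far, each rescaled to $[0,1]$. Make $p\in[0,1]$ one more state coordinate, with
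$$\dot p=SK_4\big(u-(1-\chi)(1-p)-\chi p\big).$$
The system is multi-affine, and only the two facets of $p$ restrict the feedback.

At a vertex with $\chi=0$, condition (1) requires $u\ge1$ if $p=0$, and $u\le0$ if $p=1$. So $k=1-p$ there. At the two vertices with $\chi=1$, the values $u_0$ (at $p=0$) and $u_1$ (at $p=1$) are free. Interpolation gives
$$k=(1-\chi)(1-p)+\chi\big((1-p)u_0+pu_1\big),\qquad \dot p=SK_4\,\chi\,\big(u_0-(1+u_0-u_1)p\big).$$
A trajectory that starts with $p=p(k)$ keeps this value, so the quiet case follows as in (a).

Now let $u_0=u_1=p^*$ be loud. In fast time, the speed of each factor of $\chi$ is affine in that factor. It is at least $1/C$ where the factor is 0, and at least $-C$ where it is 1. Hence $\chi\ge\chi_0=2^{-O(n)}$ from fast time $1/2$ until the exit, with $\chi_0$ independent of $K_4$. From fast time 1 onward, with the derivative taken in fast time,
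$$|p-p^*|+|\dot p|\le(1+K_4)e^{-K_4\chi_0/2}.$$
This is at most $e^{-\kappa}$ for large $K_4$, and the loud case follows as in (a). ∎

## 5. Hardness of Analysis

Fix a machine $V$ as in Sec. 2.2. Let $\Gamma$ be the alphabet of its configurations, consisting of tape symbols and of pairs of a state and a tape symbol. It contains the bits 0 and 1. Fix nondegenerate closed intervals $I_\gamma\subset[-1/4,1/4]$ for $\gamma\in\Gamma$, at mutual distance at least $4\rho>0$. Write points of $\mathbb T^3$ as $X=(q,q',\varphi)$.

The next lemma is a standard topological horseshoe argument (see Kennedy and Yorke, 2001), applied to the two-phase iteration of Branicky (1995).

**Lemma 3.** There is a trigonometric polynomial field $g$ on $\mathbb T^3$, with rational coefficients and $g_3=1$, that has the following property. Take any path in $[-1,1]^2\times\{0\}$ along which $q$ passes from at most $-1/4$ to at least $1/4$. For every word $\gamma_0\dots\gamma_L$, the path contains a point whose orbit has $q(2\pi j)\in I_{\gamma_j}$ for $0\le j\le L$.

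**Proof:** Let $\Psi:\mathbb R\to[-1,1]$ be smooth, equal to $-1$ at the left end of each $I_\gamma$ and to $1$ at the right end. Let $c_1,c_2\ge0$ be smooth functions on $\mathbb T$, supported in $(0,\pi)$ and $(\pi,2\pi)$ respectively, each with integral 5. The system
$$\dot q'=c_1(\varphi)(\Psi(q)-q'),\qquad\dot q=c_2(\varphi)(q'-q),\qquad\dot\varphi=1$$
keeps $(q,q')$ in $[-2,2]^2$. After one period starting from $\varphi=0$, both coordinates are within $7e^{-5}<0.05$ of $\Psi(q(0))$.

Approximate the first two components uniformly on $[-3,3]^2\times\mathbb T\subset\mathbb T^3$ by rational trigonometric polynomials. By Gronwall's inequality, a close enough approximation has a continuous period map on $[-2,2]^2$ whose two coordinates are within $1/2$ of $\Psi(q)$. This map sends the square into itself.

Take a path in the square along which $q$ crosses $[-1/4,1/4]$. It has a subpath on which $q$ stays in $I_{\gamma_0}$ and joins the ends of that interval. The image of this subpath again crosses $[-1/4,1/4]$. Induction on $L$ finishes the proof. ∎

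For positive integers $A$ and $\Omega$, consider the following field on $\mathbb T^6\times(\mathbb T^3)^5$:
$$\dot\theta_i=\Omega^i\quad(0\le i\le5),\qquad \dot X_i=\dot r_i\,g(X_i)\quad(1\le i\le5),\qquad r_i:=A\cos\theta_i.\tag{6}$$
Along every orbit, $X_i(t)=\Xi_i(r_i(t))$ for integral curves $\Xi_1,\dots,\Xi_5$ of $g$, and any five integral curves occur. We call these curves the *tapes*. Every orbit is $2\pi$-periodic.

**Definition 3.** Let $L=2^{O(n)}$. A *rule* consists of a nonempty interval $J$ of integers, integer offsets $o_1=0,o_2,\dots,o_5$ with $J+o_i\subset[0,L]$, and disjoint compact sets $\mathcal G,\mathcal B\subset(\mathbb T^3)^5$ that do not depend on the input. Its *readings* are the tuples
$$\big(\Xi_i(2\pi(j+o_i))\big)_{i=1}^5,\qquad j\in J.$$
A reading is *good* if it lies in $\mathcal G$, and *bad* if it lies in $\mathcal B$. Unspecified offsets are zero.

**Lemma 4.** Given a constant number of rules and an integer $A$ with $7L\le A\le2^{O(n)}$, one can choose $\Omega$ and checks for (6) such that:

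(a) if $\Xi_1(0)$ has phase $\varphi=0$ and all readings are good, then all checks are at most $-1$ along the orbit;

(b) if all checks are below 2 throughout $[0,2\pi]$, then no reading is bad.

**Proof:** For each rule, let $\mathcal G^+$ and $\mathcal B^+$ be disjoint closed neighborhoods of $\mathcal G$ and $\mathcal B$. Choose a constant $\delta\in(0,1/2]$ such that moving each $X_i$ along $g$ by a time of modulus at most $4\delta$ takes $\mathcal G$ into $\mathcal G^+$ and $\mathcal B$ into $\mathcal B^+$, for every rule. Write $|\varphi|$ for the distance to 0 in $\mathbb T$.

The first check is
$$M(2-2\cos\varphi_1-r_1^2)-1,$$
with a large constant integer $M\ge7/\delta^2$. In case (a) we have $\varphi_1=r_1$ modulo $2\pi$, so this check is at most $-1$. In case (b), evaluating it at a time with $r_1=0$ shows that the phase of $\Xi_1(0)$ has modulus at most $\delta/2$.

For each rule, the Stone–Weierstrass theorem gives a fixed rational trigonometric polynomial $\phi\le5$ on $(\mathbb T^3)^5$ such that

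* $\phi\ge4$ on $\mathcal B^+\cap\{|\varphi_1|\le\delta\}$;
* $\phi\le-2$ on $\mathcal G^+\cup\{|\varphi_1|\ge2\delta\}$.

Let $r_0$ be an affine function of $\cos\theta_0$ with range $[2\pi\min J,2\pi\max J]$. Put
$$\Phi=\phi(X_1,\dots,X_5)-M\sum_{i=1}^5(r_i-r_0-2\pi o_i)^2.$$

In case (a), suppose that $\Phi>-2$ at some time. Then $|r_i-r_0-2\pi o_i|<\delta$ for all $i$, and $\phi>-2$. The latter gives $|r_1-2\pi j|<2\delta$ for an integer $j$. Hence $|r_0-2\pi j|<3\delta$, which forces $j\in J$, and $|r_i-2\pi(j+o_i)|<4\delta$. So $(X_i)\in\mathcal G^+$, contradicting $\phi>-2$. Thus $\Phi\le-2$ throughout.

For (b), note that every orbit comes within $2\pi/(\Omega-1)$ of any prescribed $(\theta_0,\dots,\theta_5)$ during one period. Indeed, choose $t_i\in[0,2\pi\Omega^{-i}]$ successively so that $\theta_i$ is on target at time $t_0+\dots+t_i$. The later summands move $\theta_i$ by at most $2\pi/(\Omega-1)$.

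Suppose that the reading at $j$ is bad. Fix a constant $\delta'\in(0,\delta/2]$ with $20M\delta'^2\le1$. For large $\Omega$, there is a time at which $|r_0-2\pi j|\le\delta'$ and $|r_i-2\pi(j+o_i)|\le\delta'$ for all $i\ge1$. At that time $(X_i)\in\mathcal B^+$ and $|\varphi_1|\le\delta$, so $\Phi\ge3$.

Finally, replace $\pi$ in the coefficients of $\Phi$ by a rational of $O(n)$ bits, changing $\Phi$ by at most 1. The resulting check has both required properties. ∎

We now describe a computation by rules, using the tableau of Cook (1971). Let $t_V=2^{O(n)}$ bound the input length and the running time of $V$, and let $V$ idle after halting.

Write each configuration as a row of $\Lambda=2t_V+5$ letters, numbered from 0, with the input starting at position $t_V+2$. The first two and the last two letters of each row are then blank. Concatenate the $t_V+1$ rows into a word $\gamma_0\dots\gamma_L$.

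Four words are equal to one accepting tableau, for some $\mathbf a$ and $\mathbf b$, exactly when the following conditions hold.

1. The four words agree at every position.
2. On each of eight consecutive intervals covering $[0,\Lambda]$, the letters are of the right kind: blanks, the initial head cell, ones, $\#$, bits, $\#$, bits, blanks.
3. For $0\le j\le L-\Lambda-1$, the letter $\gamma_{j+\Lambda+1}$ is the one that the transition function of $V$ determines from $\gamma_j,\gamma_{j+1},\gamma_{j+2}$.
4. No letter contains the rejecting state.

Each condition, or each of the eight parts of the second, imposes a fixed relation $\mathcal R\subset\Gamma^4$ along an interval. The third uses the offsets $0,1,2,\Lambda+1$. We turn each relation into a rule by taking
$$\mathcal G=\Big\{(q_1,\dots,q_4)\in\bigcup_{(\gamma^1,\dots,\gamma^4)\in\mathcal R}I_{\gamma^1}\times\dots\times I_{\gamma^4}\Big\},\qquad\mathcal B=\{\operatorname{dist}(\cdot,\mathcal G)\ge\rho\}.$$

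*Decode* a tape by assigning to position $j$ a letter whose interval is nearest to $q(2\pi j)$. A reading that is not bad decodes into $\mathcal R$. Together with Lemma 3, this gives two facts.

* **(T1)** For every accepting tableau there are tapes 1–4, with phase 0 at position 0 and with $q(2\pi j)\in I_{\gamma_j}$. All their readings are good.
* **(T2)** If no reading is bad, then tape 1 decodes to an accepting tableau.

**Theorem 1.** For every sufficiently large $N$, Prob. 1 is coNEXP-complete. Hardness holds on instances of $O(n)$ bits with $\eta=2^{-n}$, for fields of degree two with any fixed rational speeds $s_F,\overline s_F>0$ and with margin $\epsilon=\overline s_F$.

**Proof:** Let $V$ define a language $\mathcal L\in\mathrm{NE}$. Apply Lemma 4 to the tableau rules. The resulting test is quiet if $\sigma\in\mathcal L$, by (T1). It is loud otherwise, by (T2). Prop. 2(a) produces a field $f_\sigma$ with
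$$\sigma\in\mathcal L\ \Rightarrow\ \tau(f_\sigma)\ge(1-2^{-n})T^F,\qquad\sigma\notin\mathcal L\ \Rightarrow\ \tau(f_\sigma)\le2^{-n}T^F.\tag{7}$$
Take $\mathcal L$ to be NEXP-complete. Membership is Prop. 1. ∎

The margin $\overline s_F$ is the largest that (1) allows on $\overline F$.

Call a nondeterministic algorithm *sound* if, on every admissible field $f$, each number that it outputs is an upper bound for $\tau(f)$.

**Corollary 1.** Let $N$ be sufficiently large. For every sound algorithm and every large $n$, there is an admissible field $f$ of degree two and $O(n)$ bits such that $T^F=1$ and $\tau(f)\le2^{-n}$, but no run of at most $2^n$ steps on $f$ outputs a number below $1-2^{-n}$. The constant in $O(n)$ does not depend on the algorithm.

**Proof:** Encode nondeterministic machines so that each has codes of every large length. Let $\mathcal L$ consist of the codes $\sigma$ whose machine accepts $\sigma$ within $8^{|\sigma|}$ steps. Then $\mathcal L\in\mathrm{NE}$. Use (7) with $s_F=\overline s_F=1$.

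Consider the machine that computes $f_\sigma$, runs the given algorithm, and accepts if the output is below $1-2^{-|\sigma|}$. Let $\sigma$ be a code of this machine, of length $n$.

If $\sigma\in\mathcal L$, then the machine accepts $\sigma$, and soundness contradicts (7). Hence $\sigma\notin\mathcal L$, and $\tau(f_\sigma)\le2^{-n}$. For large $n$, a run of at most $2^n$ steps with output below $1-2^{-n}$ would make the machine accept within $8^n$ steps. So there is no such run. ∎

**Remark 1.** A sound algorithm may guess rational thresholds and evaluate the weighted abstraction of Aydin Gol and Belta, rounding the logarithms upward. This takes time polynomial in the length of the list of thresholds. On the fields of Cor. 1 for this algorithm, every partition that certifies a time below $1-2^{1-n}$ therefore has description length $2^{\Omega(n)}$. The same argument applies to any other certificate that can be checked in polynomial time.

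## 6. Hardness of Synthesis

We now let the feedback choose $\mathbf a$, while the initial state chooses $\mathbf b$. For this, the single number $p$ must determine exponentially many letters of tape 5. So $\Xi_5(0)$ must be tied to $p$ with doubly exponential accuracy, although the checks resolve only singly exponential differences.

We use the classical solvability condition at a turning point. The equation $d\psi/dr=\mu r\psi+\xi(r)$, with $\mu>0$ and $\xi$ bounded, has a bounded solution only if the Gaussian average of $\xi$ vanishes.

Let $\Xi_X$ be the integral curve of $g$ with $\Xi_X(0)=X$. With the sine applied to each coordinate, put
$$\mathcal M(X)=\sqrt{\frac{\mu}{2\pi}}\int_{\mathbb R}e^{-\mu r^2/2}\sin\Xi_X(r)\,dr,\qquad Y(p)=(p-\tfrac12,0,0).$$

**Lemma 5.** For a large constant integer $\mu\ge7$, there is a continuous path $X(p)\in[-0.7,0.7]^2\times\{0\}$, for $p\in[0,1]$, with $\mathcal M(X(p))=Y(p)$. Along it, $q$ passes from below $-1/4$ to above $1/4$. Moreover,
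$$|X-X(p)|\le2|\mathcal M(X)-Y(p)|\qquad\text{for all }X\in[-1,1]^3.\tag{8}$$

**Proof:** The derivative of $\Xi_X(r)$ with respect to $X$ grows at most exponentially in $|r|$. Hence $\mathcal M\to\sin$ in $C^1$ as $\mu\to\infty$. Fix $\mu$ so that the values and the Jacobians differ by at most $0.01$.

We have $1-\sin1<0.16$ and $1-\cos1<0.46$. So the map $X\mapsto X-\mathcal M(X)+Y(p)$ sends $[-1,1]^3$ into $[-0.7,0.7]^3$ and has Lipschitz constant at most $1/2$. Its fixed point $X(p)$ is continuous in $p$ and satisfies (8).

The third coordinate of $\mathcal M(X)$ is $e^{-1/(2\mu)}\sin\varphi$, so $X(p)$ has phase 0. Its first coordinate satisfies $|\sin q-(p-\tfrac12)|\le0.01$, which gives the claim about the ends of the path. ∎

Put $\xi=\sin X_5-Y(p)$. Extend (6) by three angles
$$\dot\vartheta_i=\dot r_5\big(\mu r_5\sin\vartheta_i+\xi_i(1+\cos\vartheta_i)\big),\qquad i=1,2,3,\tag{9}$$
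and add the three checks $-1-6\cos\vartheta_i$.

**Lemma 6.** Let $A$ exceed a suitable constant.

(a) If $\Xi_5=\Xi_{X(p)}$, then the $\vartheta_i$ can be initialized so that the three checks are always at most $-1$.

(b) If $\Xi_5(0)\in[-1,1]^3$ and the three checks are below 2 throughout $[0,2\pi]$, then $|\Xi_5(r)-\Xi_{X(p)}(r)|\le\rho$ for $|r|\le A$.

**Proof:** Along an orbit, $\xi$ and $\vartheta_i$ are functions of $r=r_5\in[-A,A]$. Where $\psi=\tan(\vartheta_i/2)$ is finite, (9) reads $d\psi/dr=\mu r\psi+\xi_i$. Equivalently,
$$\frac{d}{dr}\big(e^{-\mu r^2/2}\psi\big)=e^{-\mu r^2/2}\xi_i(r).\tag{10}$$

(a) Take
$$\psi(r)=e^{\mu r^2/2}\int_{-\infty}^re^{-\mu t^2/2}\xi_i(t)\,dt.$$
The integral over all of $\mathbb R$ vanishes, and $|\xi_i|\le2$. Hence
$$|\psi(r)|\le2e^{\mu r^2/2}\int_{|r|}^\infty e^{-\mu t^2/2}dt\le\sqrt{2\pi/\mu}\le1,$$
and so $\cos\vartheta_i\ge0$.

(b) The checks give $\cos\vartheta_i>-1/2$, so $|\psi|<\sqrt3$ on $[-A,A]$. Integrate (10) over this interval and add the two Gaussian tails. This gives
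$$|\mathcal M(\Xi_5(0))-Y(p)|=O(e^{-\mu A^2/2}).$$
By (8) and Gronwall's inequality, the two curves differ on $[-A,A]$ by at most $e^{O(A)-\mu A^2/2}$. This is at most $\rho$ once $A$ exceeds a constant. ∎

**Theorem 2.** For every sufficiently large $N$, Prob. 2 is $\Sigma_2^{\rm EXP}$-complete. Hardness holds on instances of $O(n)$ bits with $T^*=1$ and $\eta=2^{-n}$.

**Proof:** Membership is Prop. 1. For hardness, let $V$ define a $\Sigma_2^{\rm EXP}$-complete language $\mathcal L\in\Sigma_2\mathrm E$. We add two rules to the tableau rules.

The *location rule* has $J=\{0\}$ and
$$\mathcal G=\{X_5\in[-0.7,0.7]^3\},\qquad \mathcal B=\{X_5\notin(-1,1)^3\}.$$

For the *copy rule*, $J$ is the set of positions of $\mathbf a$ in the first row, and
$$\mathcal G=\bigcup_{\gamma\in\{0,1\}}\{q_1\in I_\gamma,\ \operatorname{dist}(q_5,I_{1-\gamma})\ge2\rho\},$$
$$\mathcal B=\bigcup_{\gamma\in\{0,1\}}\{\operatorname{dist}(q_5,I_\gamma)\le\rho,\ \operatorname{dist}(q_1,I_\gamma)\ge\rho\}.$$
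These sets are compact and disjoint. The test consists of the fields (6) and (9), the checks of Lemma 4, and the three checks for (9).

*Suppose that $\sigma\notin\mathcal L$.* Let $p$ be arbitrary, and take $\Xi_5=\Xi_{X(p)}$. Every point is at distance at least $2\rho$ from $I_0$ or from $I_1$. So for each position $j$ of $\mathbf a$ we can choose a bit $\gamma$ with $\operatorname{dist}(q_5(2\pi j),I_{1-\gamma})\ge2\rho$.

These bits form a string $\mathbf a$, and $V$ accepts for some $\mathbf b$. Put the corresponding tableau on tapes 1–4, using (T1). All readings are then good. By Lemmas 4(a) and 6(a), $p$ is quiet.

*Suppose that $\sigma\in\mathcal L$.* Choose $\mathbf a$ such that $V$ rejects for every $\mathbf b$. By Lemmas 3 and 5, there is a $p$ such that, at each position $j$ of $\mathbf a$, the curve $\Xi_{X(p)}$ has $q(2\pi j)$ in the interval of the corresponding bit.

Assume that this $p$ is not loud. Then some orbit has all checks below 2 throughout $[0,2\pi]$. By Lemma 4(b), none of its readings is bad. The location rule and Lemma 6(b) place $\Xi_5$ within $\rho$ of $\Xi_{X(p)}$ on $[-A,A]$. The copy rule then forces tape 1 to decode to $\mathbf a$ at the positions of $\mathbf a$. By (T2), $V$ accepts $\mathbf a$ together with some $\mathbf b$, a contradiction. So $p$ is loud.

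Thus every $p$ is quiet if $\sigma\notin\mathcal L$, and some $p$ is loud if $\sigma\in\mathcal L$. Apply Prop. 2(b) with $s_F=\overline s_F=1$ and $\eta=2^{-n}$. ∎

## 7. Case Study

Thm. 2 concerns deciding whether a fast feedback exists. An algorithm might still try to output one without any proof. The following explicit example shows that the output itself can be too long.

Let $A=2^{n+3}$ and $r=A\cos\theta$. Consider the test on $\mathbb T^2$ given by
$$\dot\theta=1,\qquad\dot\vartheta=\dot r\big(r\sin\vartheta+(2p^2-1)(1+\cos\vartheta)\big),\tag{11}$$
with the single check
$$\Phi=12\cos\theta\,(\cos\theta+\cos\vartheta)-10.$$

**Theorem 3.** For every sufficiently large $N$ and every $n\ge2$, there is a system as in Prob. 2, of $O(n)$ bits and with $T^*=1$, such that:

(a) some admissible feedback with rational vertex values of $2^{O(n)}$ bits has $\tau\le2^{-n}$;

(b) every admissible feedback whose vertex values are rationals with denominators at most $2^{2^n}$ has $\tau\ge1-2^{-n}$.

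**Proof:** Apply Prop. 2(b) to this test, with $s_F=\overline s_F=1$ and $\eta=2^{-n-1}$.

(a) For $p=1/\sqrt2$ we have $d\vartheta/dr=r\sin\vartheta$, whose solutions are even functions of $r$. So $\vartheta$ takes the same value at $\theta=0$ and at $\theta=\pi$. At these two points $\Phi=2\pm12\cos\vartheta$, and one of these values is at least 2.

Hence this $p$ is loud, and $u_0=u_1=1/\sqrt2$ gives $\tau\le2^{-n-1}$. By (4), rounding to $2^{O(n)}$ bits gives $\tau\le2^{-n}$.

(b) The number $p=p(k)$ is rational, with denominator at most $2^{2^{n+1}+1}$. So $\xi=2p^2-1$ satisfies
$$2^{-2^{n+2}-2}\le|\xi|\le1.$$
Take the orbit with
$$\tan(\vartheta/2)=\psi(r)=\xi\,e^{r^2/2}\int_{-\infty}^re^{-t^2/2}dt.$$

* If $\cos\theta\le-1/2$, then $|\psi|\le1/|r|\le1/2$, so $\cos\vartheta\ge3/5$.
* If $\cos\theta\ge1/2$, then $|\psi|\ge|\xi|e^{A^2/8}\ge2$, so $\cos\vartheta\le-3/5$.

In both cases $\cos\theta(\cos\theta+\cos\vartheta)\le2/5$. If $|\cos\theta|\le1/2$, the same product is at most $3/4$. Thus $\Phi\le-1$ throughout, and $p(k)$ is quiet. ∎

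By (4), $2^{O(n)}$ bits suffice to approximate the best exit time within $2^{-n}$ on any system of $O(n)$ bits as in Prob. 2. So Thm. 3 is sharp up to the constant in the exponent.

## 8. Conclusion

We determined the complexity of improving on the logarithmic-mean exit time bound in large fixed dimension. The problem is coNEXP-complete for a given closed loop, and $\Sigma_2^{\rm EXP}$-complete when a single-input multi-affine feedback is to be chosen. Both the certificates and the feedback gains can need exponential length, even when the bound is loose by an exponential factor.

The dimension required by the proofs is large, and we have not tried to minimize it. The systems have exponentially different vertex speeds. An exponential gap requires this, because $\tau(f)\ge(b_1-a_1)/\max_Rf_1$. Thms. 2 and 3 concern one multi-affine feedback on the whole rectangle, and their constructions meet (1) with equality on two facets. We leave open whether they extend to a positive margin, and what happens in dimensions two and three.
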